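\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{them}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\title{\bf A Short Unified Convergence Proof for Distributed Continuous-time
Approximate Projection Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the convergence theorems of Lou, Hong
and Wang for a network that minimizes a sum of squared distances to convex
sets by means of approximate projections. The original analysis uses different
arguments for intersecting and non-intersecting sets. First, we obtain
boundedness from an explicit formula for the states and bound the projection
error by the approximate angle. Then we subtract from the states the response
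of the linear consensus system to the gradients at an optimal point, after
which one differential inequality settles both cases. Moreover, the proof
needs no uniform bound on the approximate angles, and in the empty
intersection case it requires the stepsize to be only cube integrable rather
than square integrable. The necessary conditions on the stepsize are proved
as well.
\end{abstract}

\section{Introduction}

Combining neighbor averaging with local projections is a basic way for a
network to find a common point of several convex sets. It was analyzed in
discrete time in \cite{nop} and in continuous time in \cite{sjh}, and
projections with an angular error were introduced into the discrete-time
scheme in \cite{lsjh}. If the sets need not meet, the task becomes the
shortest distance optimization problem (SDOP), in which the sum of the squared
distances to the sets is minimized.

Lou, Hong and Wang \cite{lhw} solved SDOP over switching graphs with a
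continuous-time approximate projection protocol. Their main result has two
parts, Theorem 5.1 for a nonempty intersection and Theorem 6.1 for an empty
one. Their proof first rewrites the protocol with state-dependent virtual
stepsizes, which are controlled by a geometric study of cones. The first part
then follows from nested contradiction arguments, with several steps referred
to \cite{sjh,lsjh}. The second part follows from a separate analysis of the
average state, which uses the consensus estimates of \cite{sj} and, for
necessity, an extension of Barbalat's lemma.

Shorter arguments are known for exact projections onto intersecting sets. The
closest to ours is that of Proskurnikov and Cao \cite{pc}, who treated the
protocol of \cite{sjh} through their theory of differential inequalities
$\dot h\leq-\mathcal{L}(t)h$ with a graph Laplacian $\mathcal{L}(t)$.
Quadratic Lyapunov functions were used in \cite{nl} in discrete time, and in
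\cite{ljw} for graphs that are fixed or balanced. For objective functions
without a common minimizer, square summability of the stepsize was dropped
from the discrete-time subgradient method in \cite{wr}. The argument given
there for the unconstrained problem shows that the distance to the optimal set
tends to zero, whereas SDOP asks for convergence to a single point.

The aim of this paper is to prove both parts of the main result of \cite{lhw},
including the necessity statements, by one elementary argument. Beyond basic
analysis, only textbook properties of the projection onto a convex set are
quoted. The contributions are the following.
\begin{itemize}
\item We reduce the empty intersection case to the nonempty one by a linear
change of variables. A single inequality then yields consensus, optimality
and convergence. The change of variables is a network analogue of the shifted
reference points used for random reshuffling by Mishchenko, Khaled and
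Richt\'arik \cite{mkr}.
\item We treat the approximation as an integrable additive error, which is
bounded with two supporting hyperplanes and compactness. No virtual stepsizes,
Dini derivatives or Barbalat-type lemmas are needed.
\item We obtain slightly more than \cite{lhw}. The uniform angle bound is
dropped, the condition $\int_0^\infty\alpha_t^2dt<\infty$ on the stepsize is
relaxed to $\int_0^\infty\alpha_t^3dt<\infty$, and the necessary conditions
hold for approximate as well as exact projections.
\end{itemize}

Section 2 collects the preliminaries, and Section 3 states the problem.
Section 4 bounds the states and the projection errors. Section 5 proves the
sufficient and the necessary conditions for convergence, and Section 6
concludes.

\emph{Notations:} $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean
norm and inner product; $\angle(v,q)\in[0,\pi]$ is the angle between two
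nonzero vectors; $[v,q]$ is a line segment; $\mathrm{bd}$ and $\mathrm{co}$
stand for boundary and convex hull. For a tuple $z=(z_1,\dots,z_n)$ of
vectors, we write
$$\|z\|=\max_i|z_i|,\qquad H(z)=\max_{i,j}|z_i-z_j|,$$
and an $n\times n$ matrix $\Phi$ acts by $(\Phi z)_i=\sum_j\Phi_{ij}z_j$. A
matrix is stochastic if it is nonnegative with unit row sums. $L^p$ means
$L^p[0,\infty)$. Solutions of differential equations are locally absolutely
continuous, and relations involving derivatives hold almost everywhere.

\section{Preliminaries}

This section records what we need about graphs, projections and linear
consensus.

\subsection{Graph Theory}

Let $\mathcal{G}(t)$, $t\geq0$, be directed graphs without self-loops on
$\mathcal{V}=\{1,\dots,n\}$, and let $\mathcal{N}_i(t)$ be the set of $j$ such
that $(j,i)$ is an arc of $\mathcal{G}(t)$. The graph is piecewise constant,
and each interval of constancy has length at least $\tau>0$ (the dwell time).
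We may take $\tau\leq1$. The Laplacian is defined by
$(\mathcal{L}(t)z)_i=\sum_{j\in\mathcal{N}_i(t)}(z_i-z_j)$. We call
$\mathcal{G}$ uniformly jointly strongly connected (UJSC) if, for some $T>0$,
the arcs that occur during any interval $[t,t+T)$ form a strongly connected
graph.

\subsection{Convex Analysis}

For a nonempty closed convex set $K\subseteq\mathbb{R}^m$, let $P_K(v)$ be the
point of $K$ nearest to $v$, and put $g_K(v)=v-P_K(v)$ and $|v|_K=|g_K(v)|$.
It is standard \cite{ac} that $|\cdot|_K^2$ is convex and continuously
differentiable with gradient $2g_K$, and that
\begin{equation}\label{obtuse}
\langle g_K(v),q-P_K(v)\rangle\leq0\quad\mbox{for all }q\in K.
\end{equation}
Adding two instances of (\ref{obtuse}) gives
$\langle P_K(v)-P_K(v'),g_K(v)-g_K(v')\rangle\geq0$, that is,
\begin{equation}\label{firm}
\langle v-v',g_K(v)-g_K(v')\rangle\geq|g_K(v)-g_K(v')|^2
\quad\mbox{for all }v,v'.
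\end{equation}

\subsection{Consensus}

Let $\Phi(t,s)$, $t\geq s$, be the transition matrix of
$\dot z=-\mathcal{L}(t)z$. The solutions of $\dot z=-\mathcal{L}(t)z+w(t)$
satisfy
\begin{equation}\label{voc}
z(t)=\Phi(t,s)z(s)+\int_s^t\Phi(t,r)w(r)\,dr.
\end{equation}
Estimates of the following kind are well known (see \cite{mor,sj}). We include
a proof to keep the paper self-contained.

\begin{lem}\label{cons}
The matrices $\Phi(t,s)$ are stochastic. If $\mathcal{G}$ is UJSC, then

(i) there are $B>0$ and $0<\delta<1$ such that $\Phi_{ij}(t,s)\geq\delta$ for
all $i,j$ and $t\geq s+B$;

(ii) if $\dot z=-\mathcal{L}z+w$ and $\|w\|\in L^3$, then $H(z)\in L^3$ and
$H(z(t))\to0$.
\end{lem}

\emph{Proof.} Fix $s$. The matrix $\Psi(t)=e^{n(t-s)}\Phi(t,s)$ solves
$\dot\Psi=(nI-\mathcal{L})\Psi$, $\Psi(s)=I$. Since $nI-\mathcal{L}$ has
nonnegative entries, the entries of $\Psi$ are nonnegative and nondecreasing,
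and $\dot\Psi_{ik}\geq\Psi_{jk}$ while $(j,i)$ is an arc. The rows of
$\mathcal{L}$ sum to zero, so $\Phi$ is stochastic.

(i) Fix $k$, and put $W=T+2\tau$ and
$\mathcal{V}_r=\{i:\Psi_{ik}(s+rW)\geq\tau^r\}$. Then
$k\in\mathcal{V}_0\subseteq\mathcal{V}_1\subseteq\cdots$. If
$\mathcal{V}_r\neq\mathcal{V}$, an arc $(j,i)$ with $j\in\mathcal{V}_r$ and
$i\notin\mathcal{V}_r$ occurs in the middle part, of length $T$, of
$[s+rW,s+(r+1)W]$. It is therefore present for a time at least $\tau$ within
this interval, which gives $i\in\mathcal{V}_{r+1}$. Hence
$\mathcal{V}_n=\mathcal{V}$, and (i) holds at $t=s+B$ with $B=nW$ and
$\delta=\tau^ne^{-nB}$. Left multiplication by the stochastic matrix
$\Phi(t,s+B)$ preserves this lower bound.

(ii) A stochastic matrix does not increase $H$. If its entries are at least
$\delta$, it maps $z$ to a tuple of points of
$\delta z_1+(1-\delta)\,\mathrm{co}\{z_1,\dots,z_n\}$, and so contracts $H$ by
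the factor $1-\delta$. Thus $H(\Phi(t,s)z)\leq ce^{-\lambda(t-s)}\|z\|$ for
some $c,\lambda>0$, and (\ref{voc}) gives
$$H(z(t))\leq ce^{-\lambda t}\|z(0)\|+c\int_0^te^{-\lambda(t-r)}\|w(r)\|\,dr.$$
By H\"older's inequality, the cube of the last integral is at most
$\lambda^{-2}\int_0^te^{-\lambda(t-r)}\|w(r)\|^3dr$. This function of $t$ is
integrable by Fubini's theorem and tends to zero by dominated convergence.
\hfill$\square$

\section{Problem Formulation}

In this section, we recall the setting of \cite{lhw}. Agent $i$ knows a
nonempty compact convex set $X_i\subseteq\mathbb{R}^m$, and the network seeks
a point of
$$X^*=\arg\min f,\qquad f(v)=\sum_{i=1}^n|v|_{X_i}^2.$$
Since $f$ is continuous and coercive, $X^*$ is nonempty and bounded. We
abbreviate $P_i=P_{X_i}$ and $g_i=g_{X_i}$. By convexity, $v\in X^*$ if and
only if $\sum_ig_i(v)=0$.

\begin{defn}\label{ap}
An approximate projection onto $X_i$ is a continuous map
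$P_i^a:\mathbb{R}^m\to X_i$ that fixes the points of $X_i$ and satisfies, for
$v\notin X_i$,
$$[v,P_i^a(v)]\cap\mathrm{bd}(X_i)=\{P_i^a(v)\},\qquad
\theta_i(v):=\angle\big(P_i^a(v)-v,P_i(v)-v\big)<\pi/2.$$
We call $\theta_i(v)$ the approximate angle and set $\theta_i=0$ on $X_i$.
\end{defn}

The protocol is
\begin{equation}\label{sys}
\dot x_i=\sum_{j\in\mathcal{N}_i(t)}(x_j-x_i)+\alpha_t\big(P_i^a(x_i)-x_i\big),
\quad i=1,\dots,n,
\end{equation}
with a uniformly continuous stepsize $0\leq\alpha_t\leq\alpha^*$. Along a
solution, we write $\theta_t^+=\max_i\theta_i(x_i(t))$. Solutions exist
locally by Peano's theorem, and their uniqueness will not be needed.

\begin{defn}
System (\ref{sys}) solves SDOP if, along every solution, all the states
$x_i(t)$ converge to one and the same point of $X^*$.
\end{defn}

We use two of the three assumptions of \cite{lhw}.

\medskip
\noindent{\bf A1} (Connectivity) $\mathcal{G}$ is UJSC.

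\noindent{\bf A2} (Convex Sets) Each $X_i$ has nonempty interior, and its
boundary is a regular surface (class $C^1$ is enough).
\medskip

The third assumption there, $\sup_{i,v}\theta_i(v)<\pi/2$, is not required.

\section{Discussions on Boundedness and Projection Errors}

In this section, we confine the states to a compact set and compare $P_i^a$
with $P_i$ on that set.

\subsection{Boundedness of the States}

Let $X_c=\mathrm{co}(X_1\cup\dots\cup X_n)$ and $A(t)=\int_0^t\alpha_r\,dr$.

\begin{lem}\label{bounded}
Every solution of (\ref{sys}) satisfies
$$x_i(t)\in e^{-A(t)}\,\mathrm{co}\{x_1(0),\dots,x_n(0)\}
+\big(1-e^{-A(t)}\big)X_c.$$
In particular, it is bounded and extends to $[0,\infty)$.
\end{lem}

\emph{Proof.} The tuple $z=e^Ax$ solves $\dot z=-\mathcal{L}z+w$ with
$w_j=\alpha e^AP_j^a(x_j)$. By (\ref{voc}),
$$e^{A(t)}x_i(t)=\sum_j\Phi_{ij}(t,0)x_j(0)
+\int_0^t\alpha_re^{A(r)}\sum_j\Phi_{ij}(t,r)P_j^a(x_j(r))\,dr.$$
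Both sums are convex combinations, the second lies in the compact convex set
$X_c$, and $\int_0^t\alpha_re^{A(r)}dr=e^{A(t)}-1$. \hfill$\square$

\subsection{Size of the Projection Errors}

The next lemma is the only place where {\bf A2} enters.

\begin{lem}\label{error}
Suppose {\bf A2} holds. For every compact set $S\subseteq\mathbb{R}^m$ there
is a constant $C$ such that
$$|P_i^a(v)-P_i(v)|\leq C\sin\theta_i(v)
\quad\mbox{for all }v\in S,\ i\in\mathcal{V}.$$
\end{lem}

The short proof is given in the Appendix.

\section{Nonempty and Empty Intersection Cases}

In this section, we prove convergence in the two cases at once, and then turn
to the necessary conditions.

\subsection{Convergence Analysis}

\begin{them}\label{main}
Suppose {\bf A1} and {\bf A2} hold, $\int_0^\infty\alpha_t\,dt=\infty$, and
either

(a) $\bigcap_{i=1}^nX_i\neq\emptyset$, or

(b) every $\mathcal{G}(t)$ is undirected and
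$\int_0^\infty\alpha_t^3\,dt<\infty$.

\noindent Then, along every solution of (\ref{sys}) with
$\int_0^\infty\alpha_t\tan\theta_t^+\,dt<\infty$, all the states converge to a
common point of $X^*$. In particular, (\ref{sys}) solves SDOP if this integral
is finite along all solutions.
\end{them}

\begin{rem}
Case (a) gives the sufficiency part of Theorem 5.1 in \cite{lhw}. Since
$\alpha_t^3\leq\alpha^*\alpha_t^2$, case (b) gives the sufficiency part of
Theorem 6.1 there. For $\alpha_t=(1+t)^{-p}$, it widens the admissible range
from $1/2<p\leq1$ to $1/3<p\leq1$.
\end{rem}

\begin{rem}
When the sets do not meet, the individual gradients do not all vanish at an
optimal point, and they keep pulling the agents apart. Step (i) below removes
this effect, in the spirit of \cite{mkr}. Step (ii) derives a Laplacian
differential inequality, as in \cite{pc}, and integrates it directly by
(\ref{voc}). Step (iii) ends with the usual quasi-Fej\'er argument
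\cite{com,nop}.
\end{rem}

\emph{Proof of Theorem \ref{main}.} Fix $x^*\in X^*$ and put $u_i=g_i(x^*)$,
so that $\sum_iu_i=0$. The set
$$Z=\{v:\ g_i(v)=u_i\mbox{ for all }i\}$$
then satisfies $x^*\in Z\subseteq X^*$.

\medskip
Step (i): a change of variables. Let $y$ solve
$\dot y=-\mathcal{L}y-\alpha u$, $y(0)=0$. We claim that
\begin{equation}\label{y}
y(t)\to0,\qquad\alpha\|y\|^2\in L^1.
\end{equation}
In case (a), $f(x^*)=0$, so $u=0$ and $y\equiv0$. In case (b),
undirectedness and $\sum_iu_i=0$ give $\sum_iy_i\equiv0$, whence
$\|y\|\leq H(y)$. Lemma \ref{cons} (ii) shows that $\|y\|$ tends to zero and
lies in $L^3$, and (\ref{y}) follows from
$\alpha\|y\|^2\leq\alpha^3+\|y\|^3$. The two cases are not distinguished
again.

Define
$$\xi_i=x_i-y_i,\qquad d_i=g_i(x_i)-u_i,\qquad e_i=P_i^a(x_i)-P_i(x_i).$$
These functions are bounded by Lemma \ref{bounded} and (\ref{y}). Also
$\alpha\|e\|\in L^1$, since $\|e(t)\|\leq C\tan\theta_t^+$ by Lemma
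\ref{error}. As $P_i^a(x_i)-x_i=e_i-d_i-u_i$, system (\ref{sys}) becomes
\begin{equation}\label{xi}
\dot\xi=-\mathcal{L}\xi+\alpha(e-d).
\end{equation}

Step (ii): the main inequality. Take any $\hat x\in Z$ and let
$h_i=|\xi_i-\hat x|^2$. We have
$$2\langle\xi_i-\hat x,\xi_j-\xi_i\rangle
=h_j-h_i-|\xi_j-\xi_i|^2\leq h_j-h_i.$$
Since $d_i=g_i(x_i)-g_i(\hat x)$, inequality (\ref{firm}) gives
$$2\langle\xi_i-\hat x,d_i\rangle\geq2|d_i|^2-2\langle y_i,d_i\rangle
\geq|d_i|^2-|y_i|^2.$$
Hence, by (\ref{xi}),
$$\dot h_i\leq-(\mathcal{L}h)_i-\alpha|d_i|^2+\varepsilon,\qquad
\varepsilon:=\alpha\|y\|^2+2\alpha\|e\|\max_j|\xi_j-\hat x|\in L^1.$$
Apply (\ref{voc}) to $h$, with $w=\dot h+\mathcal{L}h$. The matrices
$\Phi(t,r)$ are stochastic, and their entries are at least $\delta$ for
$r\leq t-B$. Therefore
\begin{equation}\label{key}
h_i(t)+\delta\int_s^{t-B}\alpha_r\|d(r)\|^2dr
\leq\max_jh_j(s)+\int_s^\infty\varepsilon(r)\,dr
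\end{equation}
for all $i$, $s\geq0$ and $t\geq s+B$.

\medskip
Step (iii): two applications of (\ref{key}). First take $\hat x=x^*$ and
$s=0$, and let $t\to\infty$. This gives $\alpha\|d\|^2\in L^1$. By
boundedness, $\|\alpha(e-d)\|^3$ is at most a constant multiple of
$\alpha\|e\|+\alpha\|d\|^2$, so Lemma \ref{cons} (ii) applied to (\ref{xi})
yields $H(\xi(t))\to0$. Moreover, since $\alpha\notin L^1$, there are times
$s_k\to\infty$ with $d(s_k)\to0$. After passing to a subsequence, all the
$\xi_i(s_k)$ converge to one point $\hat x$. By (\ref{y}), so do the
$x_i(s_k)$, and $d(s_k)\to0$ then shows that $\hat x\in Z$.

Now use (\ref{key}) with this $\hat x$ and $s=s_k$:
$$\limsup_{t\to\infty}|\xi_i(t)-\hat x|^2
\leq\max_j|\xi_j(s_k)-\hat x|^2+\int_{s_k}^\infty\varepsilon(r)\,dr.$$
The right-hand side tends to zero as $k\to\infty$. Thus
$x_i(t)=\xi_i(t)+y_i(t)\to\hat x\in X^*$ for every $i$. \hfill$\square$

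\subsection{Necessary Conditions}

\begin{them}\label{nec}
If (\ref{sys}) solves SDOP, then $\int_0^\infty\alpha_t\,dt=\infty$. If in
addition $\bigcap_{i=1}^nX_i=\emptyset$, then $\lim_{t\to\infty}\alpha_t=0$.
\end{them}

\begin{rem}
For exact projections, these are the necessity parts of Theorems 5.1 and 6.1
in \cite{lhw}. Together with Theorem \ref{main}, they give both of those
theorems in full.
\end{rem}

\emph{Proof of Theorem \ref{nec}.} Suppose $A(\infty)<\infty$, and start all
agents at the same point $v$. By Lemma \ref{bounded},
$|x_i(t)|\geq e^{-A(\infty)}|v|-\max_{q\in X_c}|q|$ for all $t$. If $|v|$ is
large, the states cannot approach the bounded set $X^*$. This proves the first
claim.

For the second, take a solution and let $\hat x$ be the common limit of its
states. Choose $i$ with $\hat x\notin X_i$, so that
$b=P_i^a(\hat x)-\hat x\neq0$. By (\ref{sys}), $\dot x_i(t)=\alpha_tb+o(1)$.
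Since $x_i(t+1)-x_i(t)\to0$, integration gives
$\int_t^{t+1}\alpha_r\,dr\to0$. As $\alpha$ is nonnegative and uniformly
continuous, it follows that $\alpha_t\to0$. \hfill$\square$

\section{Conclusions}

In this paper, the two convergence theorems of \cite{lhw} were derived from the
single inequality (\ref{key}). The approximate projection entered only through
an integrable error. The nonempty and empty intersection cases differed only
in the verification of (\ref{y}), a property of a linear system, and cube
integrability of the stepsize was enough for it. The further results of
\cite{lhw} on the structure of $X^*$ and on constant stepsizes were neither
used nor revisited.

\section*{Appendix}

\textbf{Proof of Lemma \ref{error}.} We fix $i$ and drop it from the notation.
By {\bf A2}, the tangent plane at $p\in\mathrm{bd}(X)$ is the only supporting
hyperplane of $X$ at $p$, and its outward unit normal $\nu(p)$ is continuous
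on the compact set $\mathrm{bd}(X)$. Choose $\rho>0$ such that
$|\nu(p)-\nu(q)|\leq1/2$ whenever $|p-q|<\rho$. Let $D$ be the diameter of
$S\cup X$.

The claim is trivial for $v\in X$. For $v\in S\setminus X$, put $p=P(v)$ and
$q=P^a(v)$, both of which lie on $\mathrm{bd}(X)$. By (\ref{obtuse}), $v-p$ is
parallel to $\nu(p)$. So $p-q$ and $v-q$ have the same component orthogonal to
$\nu(p)$, and its length is $|v-q|\sin\theta(v)$. For the component along
$\nu(p)$, the supporting hyperplanes at $p$ and at $q$ give
$$0\leq\langle p-q,\nu(p)\rangle\leq\langle p-q,\nu(p)-\nu(q)\rangle.$$
If $|p-q|<\rho$, we conclude that $|p-q|\leq D\sin\theta(v)+\frac12|p-q|$,
that is, $|p-q|\leq2D\sin\theta(v)$.

The remaining points form the compact set
$F=\{v\in S:|P^a(v)-P(v)|\geq\rho\}$. It is disjoint from $X$, so $\theta$ is
continuous on $F$. Furthermore, $\theta$ has no zero on $F$. Indeed,
$\theta(v)=0$ and $|v-p|\leq|v-q|$ would give
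$p\in[v,q]\cap\mathrm{bd}(X)=\{q\}$ by Definition \ref{ap}. Hence
$|P^a-P|/\sin\theta$ is continuous on $F$, and therefore bounded there.
\hfill$\square$

\end{document}
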